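\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{bm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\def\zero{\bm{0}} \def\one{\bm{1}}
\def\a{\bm{a}} \def\cc{\bm{c}} \def\e{\bm{e}} \def\f{\bm{f}} \def\g{\bm{g}}
\def\h{\bm{h}} \def\n{\bm{n}} \def\uu{\bm{u}} \def\vv{\bm{v}} \def\w{\bm{w}}
\def\x{\bm{x}} \def\y{\bm{y}} \def\z{\bm{z}} \def\tb{\bm{\theta}}
\def\A{\bm{A}} \def\CC{\bm{C}} \def\F{\bm{F}} \def\HH{\bm{H}} \def\I{\bm{I}}
\def\N{\bm{N}} \def\PP{\bm{P}} \def\Q{\bm{Q}} \def\UU{\bm{U}} \def\V{\bm{V}} \def\W{\bm{W}}
\def\Real{\mathbb{R}}
\def\dist{\mathrm{dist}}
\def\conv{\mathrm{conv}}
\def\Model{\mathsf{E}}

\title{Separable Nonnegative Matrix Factorization When \\ Every Column Has Its Own Unknown Noise Level}
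\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Algorithms for separable nonnegative matrix factorization look for $r$ basis columns of a data matrix that generate all the others.
Mizutani showed that the Hottopixx method can do so without being told the noise level.
That guarantee, like the other worst-case guarantees, is governed by the noisiest column.
It is void once the noise in a single column exceeds the margin $\kappa$ that separates the basis columns.
In this paper, we remove this restriction for noise whose direction is random.
Every column may have its own noise level, unknown and arbitrarily large.
We assume that each basis column occurs twice, at unknown positions and possibly with a small deterministic error,
and we let $\epsilon$ be the noise level of these $2r$ columns alone.
For a $d \times n$ matrix with isotropic noise and $d \ge 192 \log n$,
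we give a polynomial-time algorithm that finds a nearly pure column for every basis column whenever
$\epsilon \le c\, \kappa \min\{ (d/\log n)^{1/4}, (d/(r \log n))^{1/2} \}$.
The basis may be rank deficient.
The threshold is optimal even for algorithms that know the noise levels,
up to a constant factor if $r \le \sqrt{d/\log n}$ and up to logarithmic factors if $r \le d/2$.
We also show that no such guarantee is possible if a basis column occurs only once.
\end{abstract}

\section{Introduction} \label{Sec: Intro}
A nonnegative matrix factorization (NMF) writes a nonnegative matrix $\V$ as a product $\W\HH$ of two nonnegative matrices.
It is called separable if the $r$ columns of $\W$, the basis columns, are found among the columns of $\V$.
These are the pure pixels of a hyperspectral image, or the anchor words of a topic model.
Arora et al.\ \cite{Aro12} proved that they can be located in polynomial time, and that this remains true under a small amount of noise.

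Bittorf et al.\ \cite{Bit12} introduced a method based on linear programming, called Hottopixx.
Duplicates of the basis columns were an obstacle to its analysis, and Gillis \cite{Gil13} designed a postprocessing step to deal with them.
Both the linear program and the postprocessing take the noise level as input.
Mizutani \cite{Miz21} argued that this number is rarely available,
and obtained almost the same robustness from the data matrix and $r$ alone.

Two limitations remain.
First, the noise level in all of these results is that of the noisiest column.
Once the columns are normalized, a dark pixel or a rare word is far noisier than a bright pixel or a frequent word.
There are then $n$ unknown noise levels, and one bad column voids the guarantee even if the basis columns are observed perfectly.
Second, the noise in a column must be smaller than the margin $\kappa$ between a basis column and the convex hull of the others.
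Random noise spread over many rows can be much longer than $\kappa$ while hardly affecting any one direction.
To take advantage of this, one would subtract the noise energies from the squared distances between columns.
But this seems to require very precise knowledge of every noise level, which is what we set out to avoid.

The main contribution of this paper is to show that this knowledge can be replaced by one duplicate of each basis column.
We give a polynomial-time algorithm whose guarantee involves only the noise levels of the two cleanest copies of each basis column.
These levels may exceed $\kappa$ by a factor that grows like $d^{1/4}$, where $d$ is the number of rows,
and the levels of the other columns are unrestricted.
The algorithm simultaneously tolerates a deterministic perturbation of unknown size up to a constant multiple of $\kappa$.
We then prove that the threshold is essentially the best possible even if all noise levels are equal and known,
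and that the duplicate cannot be dispensed with.
The results are stated in Theorems \ref{Thm: Upper}, \ref{Thm: Optimal} and \ref{Thm: Single}.

The paper is organized as follows.
Section \ref{Sec: Problem} sets up the noise model.
Section \ref{Sec: Main} states the results and relates them to earlier work.
Section \ref{Sec: Search} shows how to search for duplicates, and how they reveal the geometry of the noiseless matrix.
Section \ref{Sec: Selection} uses this geometry to select the columns.
Section \ref{Sec: Lower} proves the lower bounds.

\subsection{Notation and Symbols}
We write $[n] = \{1, \ldots, n\}$. The $i$th unit vector is $\e_i$, the all-ones vector is $\one$,
and the $i$th column of a matrix $\A$ is $\a_i$.
Entries are written $\x(i)$ and $\A(i,j)$.
The norm $\|\cdot\|$ and the distance $\dist$ are Euclidean, the distance to the empty set is $+\infty$, and logarithms are natural.
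The convex hull of the columns of $\A$ indexed by $J$ is $\conv(\A, J)$.
A \emph{probability vector on $I$} is a nonnegative vector that is supported in $I$ and sums to one.
A \emph{contrast on $I$} is a vector $\x$ supported in $I$ with $\one^\top \x = 0$ and $\|\x\|_1 \le 2$.
The difference of two probability vectors on $I$ is a contrast on $I$.

\section{Problem and Preliminaries} \label{Sec: Problem}
Throughout, $r \ge 2$ and
\begin{align} \label{Exp: Model}
 \A = \V + \F + \N \in \Real^{d \times n}, \qquad \V = \W\HH,
\end{align}
where $\W \in \Real_+^{d \times r}$ and the columns of $\HH \in \Real_+^{r \times n}$ sum to one.
We call $i$ a \emph{copy} of $\w_j$ if $\h_i = \e_j$. Separability means that every $\w_j$ has a copy.
The matrix $\F$ is a deterministic perturbation and $\N$ is random noise.

\begin{asm} \label{Asm: A}
 The matrix $\A$ has the form (\ref{Exp: Model}), and the following hold.
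 \begin{enumerate}[{\normalfont (a)}]
  \item Every $\w_j$ has two different copies $\phi(j)$ and $\psi(j)$.
  \item $\F$ is a fixed matrix with $\|\f_i\| \le \xi$ for every $i \in [n]$.
  \item $\n_i = \epsilon_i \g_i$, where $\epsilon_1, \ldots, \epsilon_n \ge 0$ are arbitrary numbers
	and $\g_1, \ldots, \g_n$ are independent random vectors.
	There is a $\gamma \in (0, 1/4]$ such that, for every $i$ and every fixed unit vector $\x$,
	\begin{align*}
	 \Pr\left( \tfrac{3}{4} \le \|\g_i\| \le 1 \ \text{ and } \ |\x^\top \g_i| \le \gamma \right) \ge 1 - n^{-5}.
	\end{align*}
 \end{enumerate}
\end{asm}

We call $\{\phi(j), \psi(j)\}$ a \emph{twin pair} and $\epsilon_i$ the \emph{noise level} of column $i$.
Because of $\F$, the copies need not be exact; any column whose noiseless value is within $\xi$ of $\w_j$ can serve as one.
The algorithm is given neither the twin pairs, nor $\xi$, nor any $\epsilon_i$.

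Part (c) says that the noise does not favor any fixed direction. It says nothing about the size of the noise.
The main example is \emph{isotropic noise}, by which we mean that the $\n_i$ are independent and have rotation-invariant laws.
This covers white Gaussian noise with a different variance in each column, as well as heavy-tailed noise.
Condition on the lengths $\epsilon_i = \|\n_i\|$. Then $\g_i$ is uniform on the unit sphere,
and $\Pr(|\x^\top \g_i| > \gamma) \le 2e^{-d\gamma^2/2}$ by the standard bound on spherical caps \cite{Bal97}.
Hence, if $d \ge 192 \log n$, part (c) holds with
\begin{align} \label{Exp: gamma}
 \gamma = \sqrt{12 \log n / d}.
\end{align}
Our algorithm uses $\gamma$, which in this case depends only on the size of $\A$.

The analysis uses the parameters
\begin{align*}
 \kappa = \min_{j \in [r]} \dist\bigl(\w_j, \conv(\W, [r] \setminus \{j\})\bigr), \quad
 \epsilon = \max_{j \in [r]} \max\{\epsilon_{\phi(j)}, \epsilon_{\psi(j)}\}, \quad
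 \rho = \min\Bigl\{1, \sqrt{\gamma + r\gamma^2}\Bigr\}.
\end{align*}
The margin $\kappa$ is the Euclidean, convex-hull version of the parameter used in \cite{Gil13, Miz21}.
It can be positive when $\W$ is rank deficient.
If a basis column has more than two copies, we are free to take the two with the lowest noise levels.
The algorithm works to a numerical accuracy $\alpha > 0$, which enters its running time only through $\log(1/\alpha)$
and should be thought of as negligible.
We define the \emph{effective noise levels}
\begin{align*}
 \nu_i = \xi + \rho \epsilon_i \quad \text{for} \ i \in [n], \qquad \nu = \max\{\xi + \rho\epsilon, \ \alpha\}.
\end{align*}

The margin converts distances into weights. For every probability vector $\x$ on $[n]$,
\begin{align} \label{Exp: Margin}
 \kappa \sum_{i \in [n]} \x(i) \bigl(1 - \HH(j,i)\bigr) \le \| \w_j - \V\x \|.
\end{align}
Indeed, the sum equals $1 - \h(j)$ for $\h = \HH\x$,
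and $\w_j - \W\h = (1 - \h(j))(\w_j - \z)$ for some $\z \in \conv(\W, [r] \setminus \{j\})$.

\begin{prob} \label{Prob: Main}
 Given $\A$ and $r$, find a set $J$ of $r$ indices that contains, for every $j \in [r]$, an index $i$ with $\HH(j,i) > 1/2$.
\end{prob}
Our lower bounds apply to this weak goal. The algorithm achieves a stronger one.

\section{Main Results} \label{Sec: Main}
Our algorithm is Algorithm \ref{Algo: Main} of Section \ref{Subsec: Selection algorithm}.
It solves a polynomial number of semidefinite and convex quadratic programs.
The first result describes its robustness.

\begin{thm} \label{Thm: Upper}
 Let $\A$ satisfy Assumption \ref{Asm: A}, and run Algorithm \ref{Algo: Main} on $(\A, r)$. If
 \begin{align*}
  \nu \le \frac{\kappa}{4 \cdot 10^4},
 \end{align*}
 then, with probability at least $1 - n^{-2}$, the output can be written as $J = \{i_1, \ldots, i_r\}$ so that, for every $j \in [r]$,
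 \begin{align*}
  \dist(\w_j, \conv(\V, J)) \le 10^4 \nu, \qquad
  \HH(j, i_j) \ge 1 - \frac{10^4 \nu}{\kappa}, \qquad
  \|\n_{i_j}\| \le \frac{8\nu}{\rho}.
 \end{align*}
\end{thm}

Consider isotropic noise with $\xi = 0$, and neglect $\alpha$. By (\ref{Exp: gamma}), the hypothesis holds if
\begin{align} \label{Exp: Threshold}
 \epsilon \le c \, \kappa \min\left\{ \left(\frac{d}{\log n}\right)^{1/4}, \ \left(\frac{d}{r \log n}\right)^{1/2} \right\}
\end{align}
for an absolute constant $c > 0$. No condition is placed on the other $n - 2r$ noise levels.
The third inequality of the theorem becomes $\|\n_{i_j}\| \le 8\epsilon$, so the selected columns are clean as well as nearly pure.
If $D$ is the largest distance between two basis columns, then
\begin{align*}
 \|\w_j - \a_{i_j}\| \le 8\epsilon + 10^4 \rho \epsilon D / \kappa.
\end{align*}
If, in addition, all weights of the mixed columns are at most $\beta$ and $10^4 \rho\epsilon < \kappa(1-\beta)$,
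then $J$ consists of exact copies.

When $\epsilon$ is larger than $\kappa$, ordinary regression on the selected columns can be badly biased.
The bias can be removed, which yields the second factor and the unknown noise levels.
The accuracy for a column depends only on $\nu$ and on the noise in that column.

\begin{cor} \label{Cor: Weights}
 There is an absolute constant $C$ such that the following holds under the hypotheses of Theorem \ref{Thm: Upper}, on the same event.
 For every $l \in [n]$, one can compute in polynomial time a probability vector $\x_l$ on $J$ with
 $\|\vv_l - \V\x_l\| \le C(\nu + \nu_l)$.
 For all but $2r$ known indices $l$, one also obtains $\|\n_l\|^2$ to within $C(\nu + \nu_l)^2$.
\end{cor}

The next two theorems concern $\F = \zero$ and independent Gaussian noise $\n_i \sim \mathcal{N}(\zero, \epsilon_i^2 \I/d)$,
for which $\|\n_i\|$ is concentrated around $\epsilon_i$.
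In both, we fix $\epsilon > 0$ and sizes with $2 \le r \le d/2$, $n \ge 4r$ and $d, n \ge n_0$, where $n_0$ is an absolute constant.
An algorithm may be randomized, may know $\epsilon$, and may take unlimited time.

\begin{thm} \label{Thm: Optimal}
 There is an absolute constant $c' > 0$ with the following property.
 For every algorithm, there is an instance in which every basis column has at least two copies, all noise levels equal $\epsilon$, and
 \begin{align*}
  \kappa \ge c' \epsilon \left( \left(\frac{\log n}{d}\right)^{1/4} + \left(\frac{r}{d \log^5 r}\right)^{1/2} \right),
 \end{align*}
 but the algorithm solves Problem \ref{Prob: Main} with probability at most $2/3$.
\end{thm}

\begin{thm} \label{Thm: Single}
 For every algorithm, there is an instance in which every basis column has a noise-free copy, all but one have two noise-free copies,
 all noise levels lie in $\{0, \epsilon\}$, and $\kappa \ge \epsilon/4$,
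 but the algorithm solves Problem \ref{Prob: Main} with probability at most $5/n$.
\end{thm}

Theorem \ref{Thm: Optimal} shows that (\ref{Exp: Threshold}) is optimal up to a constant factor if $r \le \sqrt{d/\log n}$,
and up to logarithmic factors in the rest of the range.
Thus, given duplicates, $n$ unknown and unbounded noise levels cost essentially nothing compared with one known level.
Theorem \ref{Thm: Single} shows that both gains disappear if a single duplicate is missing.
There is then no guarantee in terms of the noise in the pure columns,
and a guarantee in terms of the noisiest column needs that level to be $O(\kappa)$, as for adversarial noise.

Now let us turn to previous work. Table \ref{Tab: Comparison} lists the conditions of several standard results.
They hold for adversarial noise and do not need duplicates, and they all constrain $\epsilon_{\max} = \max_i \|\a_i - \vv_i\|$.
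The error bound of Gillis \cite{Gil19} for exhaustive search, which is optimal for adversarial noise,
is also informative only if $\epsilon_{\max} = O(\kappa)$.
By Theorem \ref{Thm: Single}, no refinement of these worst-case results can give (\ref{Exp: Threshold}).

\begin{table}[t]
 \centering
 \caption{Noise tolerated by polynomial-time algorithms, up to constant factors.
 The first three rows normalize the basis columns to norm at most one. Each row measures its parameters in the indicated norm.
 Here, $\omega$ is the least distance between basis columns and $\sigma_r$ is the $r$th singular value of $\W$.
 The last row is for isotropic noise with $r \le \sqrt{d/\log n}$.}
 \label{Tab: Comparison}
 \small
 \begin{tabular}{lcccc}
  \toprule
  & Norm & Copies & Pure columns & Other columns \\
  \midrule
  Arora et al.\ \cite{Aro12} & $L_1$ & 1 & $\kappa^2$ & $\kappa^2$ \\
  Hottopixx with postprocessing \cite{Gil13, Gil14a, Miz21} & $L_1$ & 1 & $\kappa\omega/r$ & $\kappa\omega/r$ \\
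  Successive projection \cite{Gil14b, Bar25} & $L_2$ & 1 & $\sigma_r^3/\sqrt{r}$ & $\sigma_r^3/\sqrt{r}$ \\
  Theorem \ref{Thm: Upper} & $L_2$ & 2 & $\kappa (d/\log n)^{1/4}$ & unrestricted \\
  \bottomrule
 \end{tabular}
\end{table}

Other methods exploit randomness or repetition.
Bhattacharyya et al.\ \cite{Bha23} and Nadisic et al.\ \cite{Nad23} average many nearly pure columns,
and Klopp et al.\ \cite{Klo21} project onto a leading singular subspace.
The guarantees in \cite{Bha23, Klo21} rest on the spectral norm of the noise, which is at least $\epsilon_{\max}$.
They can be stronger than ours when every basis column is well represented in the data, a situation that we do not assume.

The closest work comes from factor analysis.
It is classical that unknown variances disturb only the diagonal of a covariance matrix,
and that redundant variables can make them identifiable \cite{And56}.
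Zhang et al.\ \cite{Zha22} use this to estimate incoherent singular subspaces.
The assumption of two pure variables per factor is used by Bing et al.\ \cite{Bin20}, who detect such variables from off-diagonal covariances;
see also \cite{Bin23}.
In our notation, \cite{Bin20} needs $\W$ to have full column rank and $|\w_j^\top \w_k| < \min\{\|\w_j\|^2, \|\w_k\|^2\}$ for $j \ne k$,
and its tolerance grows with the largest variance of any column.
Theorem \ref{Thm: Upper} needs only the margin $\kappa$, allows any configuration of nearly pure columns,
and is unaffected by the noisiest columns.

\section{Search for Duplicate Columns} \label{Sec: Search}

\subsection{Algorithm} \label{Subsec: Search algorithm}
Independent noise vectors are nearly orthogonal.
Hence, $\|\a_i - \a_k\|^2$ is roughly the squared noiseless distance plus $\|\n_i\|^2 + \|\n_k\|^2$.
If we knew that $i$ and $k$ were duplicates, we could read off the sum of their noise energies and correct the distances from their midpoint.
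However, duplicates cannot be recognized by proximity, since two noisy copies of one point can be much farther apart than two clean, different points.
Recognizing them requires the noiseless geometry, and recovering that geometry requires the duplicates.

We break this circle by improving both a little at a time.
Let $G$ be a set of pairs of indices, the current candidates for duplicates, and let $I(G)$ be the union of these pairs.
For a tolerance $\eta > 0$, consider the following system.
Its variables are numbers $s_i \ge 0$ and points $\cc_i$ in a Euclidean space of any dimension, for $i \in I(G)$.
\begin{alignat*}{3}
 & \Model(G, \eta): & \quad & \bigl| \, \|\a_i - \a_k\|^2 - s_i - s_k - \|\cc_i - \cc_k\|^2 \bigr| \le \eta^2
 & \quad & \text{for all different} \ i, k \in I(G), \\
 &                  &       & \|\cc_i - \cc_k\| \le 13\eta & & \text{for all} \ \{i,k\} \in G.
\end{alignat*}
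This is a semidefinite feasibility problem in $s_i$ and the Gram matrix of the points.
The first constraint is a version of the additive constant problem of multidimensional scaling \cite{Cai83}, with one constant for each point.
We write $\CC$ for the matrix with columns $\cc_i$.

Algorithm \ref{Algo: Prune} keeps a pair only if some solution makes that pair much shorter than the others are required to be.
It also discards pairs that are too noisy for the next tolerance.

\begin{algorithm}[h]
 \caption{Pruning of candidate pairs} \label{Algo: Prune}
 \smallskip
 Input: $\A$, $\rho$, a set $G$ of pairs, and $\eta > 0$. \\
 Output: A subset $G'$ of $G$.
 \begin{enumerate}[1.]
  \item For each $\{i,k\} \in G$, test whether $\Model(G, \eta)$ has a solution with $\|\cc_i - \cc_k\| \le \eta/4$.
  \item Return the set $G'$ of pairs that pass the test and satisfy $8\rho\|\a_i - \a_k\| \le \eta$.
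 \end{enumerate}
\end{algorithm}

\subsection{Analysis}
The following lemma is the only probabilistic step in the proof of Theorem \ref{Thm: Upper}. It is proved in Appendix A.

\begin{lem} \label{Lem: Noise}
 Let $\A$ satisfy Assumption \ref{Asm: A}.
 With probability at least $1 - n^{-2}$, there are points $\uu_i \in \Real^d$ and numbers $\tau_i \ge 0$ such that, for all different $i, k \in [n]$,
 \begin{enumerate}[{\normalfont (a)}]
  \item $\|\uu_i - \vv_i\| \le \nu_i$, \ $\|\uu_i - \a_i\| \le \|\n_i\| \le \epsilon_i$, \ and \ $0 \le \|\n_i\|^2 - \tau_i \le \nu_i^2$;
  \item $\bigl| \, \|\a_i - \a_k\|^2 - \tau_i - \tau_k - \|\uu_i - \uu_k\|^2 \bigr| \le 2\nu_i\nu_k$;
  \item $\epsilon_i \le 2\|\a_i - \a_k\|$.
 \end{enumerate}
\end{lem}

In this section and the next, we work on this event and write $\UU = [\uu_1, \ldots, \uu_n]$.
We say that $G$ is \emph{$\eta$-tight} if every $\{i,k\} \in G$ satisfies
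\begin{align*}
 4\rho\|\a_i - \a_k\| \le \eta \quad \text{and} \quad \|\uu_i - \uu_k\| \le 13\eta.
\end{align*}
The individual numbers $s_i$ in a solution of $\Model(G,\eta)$ need not be accurate.
The next lemma shows that the geometry of every solution is nevertheless correct.

\begin{lem} \label{Lem: Geometry}
 Let $\eta \ge 8\nu$ and let $G$ be $\eta$-tight.
 \begin{enumerate}[{\normalfont (a)}]
  \item Every $i \in I(G)$ satisfies $\rho\epsilon_i \le \eta/2$ and $\nu_i \le 5\eta/8$.
	The choice $\cc_i = \uu_i$, $s_i = \tau_i$ solves $\Model(G, \eta)$.
  \item Take any solution of $\Model(G, \eta)$, and let $\delta_i = \tau_i - s_i$. For all contrasts $\x, \y$ on $I(G)$,
	\begin{align*}
	 \Bigl| (\CC\x)^\top (\CC\y) - (\UU\x)^\top (\UU\y) - \sum_i \delta_i \, \x(i)\y(i) \Bigr| \le 4\eta^2.
	\end{align*}
  \item For any solution and any contrast $\x$ on $I(G)$,
	\begin{align*}
	 \bigl| \, \|\CC\x\| - \|\UU\x\| \, \bigr| \le 92\eta \quad \text{and} \quad \bigl| \, \|\CC\x\| - \|\V\x\| \, \bigr| \le 94\eta.
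	\end{align*}
 \end{enumerate}
\end{lem}
\begin{proof}
 (a) Choose $k$ with $\{i,k\} \in G$. Lemma \ref{Lem: Noise}(c) gives $\rho\epsilon_i \le 2\rho\|\a_i - \a_k\| \le \eta/2$.
 Since $\xi \le \eta/8$, we get $\nu_i \le 5\eta/8$.
 The right-hand side of Lemma \ref{Lem: Noise}(b) is therefore less than $\eta^2$ on $I(G)$, so the first constraint holds.
 The second holds by tightness.

 (b) Comparing the given solution with the one in part (a), we have, for different $i,k \in I(G)$,
 \begin{align} \label{Exp: Difference}
  \|\cc_i - \cc_k\|^2 - \|\uu_i - \uu_k\|^2 = \delta_i + \delta_k + b_{ik} \quad \text{with} \quad |b_{ik}| \le 2\eta^2.
 \end{align}
 Since $\x$ and $\y$ sum to zero,
 $(\CC\x)^\top(\CC\y) = -\frac{1}{2} \sum_{i \ne k} \x(i)\y(k) \|\cc_i - \cc_k\|^2$, and the same identity holds for $\UU$.
 For the same reason,
 \begin{align*}
  -\frac{1}{2} \sum_{i \ne k} \x(i)\y(k) (\delta_i + \delta_k) = \sum_i \delta_i \, \x(i)\y(i).
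 \end{align*}
 The terms $b_{ik}$ contribute at most $\eta^2 \|\x\|_1 \|\y\|_1 \le 4\eta^2$.

 (c) For $\{i,k\} \in G$, both squared distances in (\ref{Exp: Difference}) lie in $[0, 169\eta^2]$. Hence,
 \begin{align} \label{Exp: Pair sum}
  |\delta_i + \delta_k| \le 171\eta^2 \quad \text{for} \ \{i,k\} \in G.
 \end{align}
 Let $M$ be a maximal family of disjoint pairs in $G$.
 By maximality, each $i \in I(G)$ either belongs to a pair of $M$ or is joined in $G$ to a member of a pair of $M$.
 Assign $i$ to one such pair.
 In both configurations $\CC$ and $\UU$, point $i$ is within $13\eta + 6.5\eta$ of the midpoint of that pair.
 Construct $\x'$ from $\x$ by dividing each entry $\x(i)$ equally between the two members of its assigned pair.
 Then $\x'$ is a contrast on $I(G)$, and
 \begin{align*}
  \|\CC(\x - \x')\| \le 39\eta, \qquad \|\UU(\x - \x')\| \le 39\eta.
 \end{align*}
 The vector $\x'$ vanishes outside the pairs of $M$ and takes a common value $m_p$ on the two members of $p \in M$, where $\sum_p |m_p| \le 1$.
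 Thus, (\ref{Exp: Pair sum}) gives $|\sum_i \delta_i \, \x'(i)^2| \le 171\eta^2$.
 By part (b), $\|\CC\x'\|^2$ and $\|\UU\x'\|^2$ differ by at most $175\eta^2$, so the two norms differ by at most $14\eta$.
 The first inequality follows from $39 + 39 + 14 = 92$.
 The second follows from $\|(\UU - \V)\x\| \le 5\eta/4$.
\end{proof}

We now come to the key step.
In Lemma \ref{Lem: Geometry}(b), the unknown numbers $\delta_i$ drop out if $\x$ and $\y$ have disjoint supports.
The duplicates let us express $\vv_i - \vv_k$ without using columns $i$ and $k$.
This turns the coarse bound of part (c) into a test that is finer than the one we started with.

\begin{lem} \label{Lem: Prune}
 Let $\eta \ge 16\nu$. Let $G$ be $\eta$-tight and contain all twin pairs.
 Then the output $G'$ of Algorithm \ref{Algo: Prune} is $(\eta/2)$-tight and contains all twin pairs.
\end{lem}
\begin{proof}
 Let $\{i,k\}$ be a twin pair. Then $\|\uu_i - \uu_k\| \le 2\nu \le \eta/4$, so it passes the test by Lemma \ref{Lem: Geometry}(a).
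 Moreover, $8\rho\|\a_i - \a_k\| \le 16\rho(\xi + \epsilon) \le 16\nu \le \eta$. Hence, it belongs to $G'$.

 Now let $\{i,k\} \in G'$ and $\lambda = \|\uu_i - \uu_k\|$.
 Step 2 ensures $4\rho\|\a_i - \a_k\| \le \eta/2$, so it remains to show that $\lambda \le 6.5\eta$.
 We have just seen this for twin pairs, so suppose that $\{i,k\}$ is not one.
 Then, for every $j \in [r]$, at least one of $\phi(j)$ and $\psi(j)$ lies outside $\{i,k\}$. Call it $\chi(j)$, and let
 \begin{align*}
  \x = \sum_{j \in [r]} \bigl(\HH(j,i) - \HH(j,k)\bigr) \e_{\chi(j)}, \qquad \y = \e_i - \e_k.
 \end{align*}
 These are contrasts on $I(G)$ with disjoint supports, and $\V\x = \V\y$.
 It follows that $\|\UU\x - \UU\y\| \le 2\nu + \nu_i + \nu_k \le 1.5\eta$.
 Take a solution of $\Model(G, \eta)$ with $\|\CC\y\| \le \eta/4$, which exists by step 1. Since $\|\UU\y\| = \lambda$,
 \begin{align*}
  \lambda^2 - 1.5\eta\lambda \le (\UU\x)^\top(\UU\y)
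  &\le \frac{\eta}{4} \|\CC\x\| + 4\eta^2 && \text{(by Lemma \ref{Lem: Geometry}(b))} \\
  &\le \frac{\eta}{4} (\lambda + 1.5\eta + 92\eta) + 4\eta^2 && \text{(by Lemma \ref{Lem: Geometry}(c))}.
 \end{align*}
 Thus, $\lambda(\lambda - 1.75\eta) \le 28\eta^2$. Since $6.5 \times 4.75 > 28$, we obtain $\lambda < 6.5\eta$.
\end{proof}

\section{Selection of Basis Columns} \label{Sec: Selection}

\subsection{Algorithm} \label{Subsec: Selection algorithm}
A solution of $\Model(G, \eta)$ is an approximate image of the noiseless columns.
Algorithm \ref{Algo: Select} extracts its vertices.
It modifies the robust loner test of Arora et al.\ \cite{Aro12},
which deletes a ball around a point and asks whether the point is far from the convex hull of what is left.
In place of the ball, we delete a half-size image of the whole convex hull, contracted toward the point.
This neighborhood adapts to the shape of the data, so we lose nothing when $\kappa$ is much smaller than the diameter.

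\begin{algorithm}[h]
 \caption{Selection of vertices} \label{Algo: Select}
 \smallskip
 Input: Points $\cc_i$ for $i \in I$, and $\mu > 0$. \\
 Output: A subset $J$ of $I$.
 \begin{enumerate}[1.]
  \item For each $i \in I$, let $S_i$ be the set of $k \in I$ such that $\|\cc_k - \CC\x\| \le \mu$
	for some probability vector $\x$ on $I$ with $\x(i) \ge 1/2$.
  \item Call $i$ a \emph{loner} if $\dist(\cc_i, \conv(\CC, I \setminus S_i)) > \mu$.
  \item Join two loners $i$ and $k$ if $k \in S_i$ or $i \in S_k$. Return one loner from each connected component.
 \end{enumerate}
\end{algorithm}

Algorithm \ref{Algo: Main} starts with all pairs and halves the tolerance in each round.
It does not know when the tolerance has become too small, and after that point twin pairs may be lost.
It therefore accepts a set of columns only if the set also fits the geometry found in every earlier round,
in the spirit of Lepski's method of adaptive estimation \cite{Lep90}.

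\begin{algorithm}[h]
 \caption{Separable NMF with unknown noise levels} \label{Algo: Main}
 \smallskip
 Input: $\A \in \Real^{d \times n}$ and $r$. The parameters are $\gamma$, given by (\ref{Exp: gamma}) for isotropic noise, and the accuracy $\alpha$. \\
 Output: A set $J$ of $r$ indices.
 \begin{enumerate}[1.]
  \item Let $G_0$ be the set of all pairs in $[n]$. Let $\eta_0 = 4\max_{i,k} \|\a_i - \a_k\|$ and $\eta_\ell = 2^{-\ell}\eta_0$.
  \item For $\ell = 0, 1, \ldots$, do the following as long as $\eta_\ell \ge \alpha$, $G_\ell \ne \emptyset$ and $\Model(G_\ell, \eta_\ell)$ is feasible.
	\begin{enumerate}[{2-}1.]
	 \item Compute the points $\CC^{(\ell)}$ of a solution of $\Model(G_\ell, \eta_\ell)$.
	 \item Let $J_\ell$ be the output of Algorithm \ref{Algo: Select} for these points and $\mu = 100\eta_\ell$.
	 \item Accept $J_\ell$ if $|J_\ell| = r$ and
	       \begin{align*}
		\dist\bigl(\cc_i^{(t)}, \conv(\CC^{(t)}, J_\ell)\bigr) \le 500\eta_t \quad \text{for all} \ t \le \ell \ \text{and} \ i \in I(G_t).
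	       \end{align*}
	 \item Let $G_{\ell+1}$ be the output of Algorithm \ref{Algo: Prune} for $G_\ell$ and $\eta_\ell$.
	\end{enumerate}
  \item Return the last accepted set, or any $r$ indices if no set was accepted.
 \end{enumerate}
\end{algorithm}

Step 2-3 is well defined because the sets $G_\ell$ decrease.
The number of rounds is logarithmic in $\eta_0/\alpha$.
Each round solves $O(n^2)$ semidefinite programs of order at most $n$ and a polynomial number of convex quadratic programs.

\begin{remark}
 We describe the algorithms as if these programs were solved exactly.
 It is enough to use a solver that accepts every feasible system and, whenever it accepts,
 returns a point satisfying the inequalities with their tolerances multiplied by $1.001$.
 The numerical bounds in the proofs leave room for this.
 After fixing a translation of the points, the feasible sets are bounded, so the ellipsoid method provides such a solver in polynomial time.
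\end{remark}

\subsection{Analysis}

\subsubsection{Selection in an Approximate Geometry}

\begin{lem} \label{Lem: Select}
 Let $I$ contain $\phi(1), \ldots, \phi(r)$, and let $\kappa > 24\mu$.
 Suppose that $|\, \|\CC\x\| - \|\V\x\| \,| \le \mu$ for every contrast $\x$ on $I$.
 Then the output $J$ of Algorithm \ref{Algo: Select} has $r$ elements, and
 $\dist(\vv_i, \conv(\V, J)) \le 4\mu$ for every $i \in [n]$.
\end{lem}
\begin{proof}
 For $k \in I$, let $\z_k = \sum_j \HH(j,k) \e_{\phi(j)}$.
 Since $\V\z_k = \vv_k$, we have $\|\cc_k - \CC\z_k\| \le \mu$. In particular,
 \begin{align} \label{Exp: Contains}
  \HH(j,k) \ge 1/2 \quad \Rightarrow \quad k \in S_{\phi(j)}.
 \end{align}

 First, $\phi(j)$ is a loner.
 By (\ref{Exp: Contains}) and (\ref{Exp: Margin}), every probability vector $\x$ on $I \setminus S_{\phi(j)}$ has $\|\w_j - \V\x\| \ge \kappa/2$.
 Hence, $\|\cc_{\phi(j)} - \CC\x\| \ge \kappa/2 - \mu > \mu$.

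 Second, let $i$ be any loner. The vector $\z_i$ cannot be supported in $I \setminus S_i$, so $\phi(j) \in S_i$ for some $j$.
 Thus, there is a probability vector $\x_i$ on $I$ with
 \begin{align} \label{Exp: Witness}
  \x_i(i) \ge 1/2 \quad \text{and} \quad \|\w_j - \V\x_i\| \le 2\mu.
 \end{align}
 By (\ref{Exp: Margin}), $\HH(j,i) \ge 1 - 4\mu/\kappa > 1/2$. This determines $j$ uniquely, and we call it the \emph{type} of $i$.
 By (\ref{Exp: Contains}), all loners of type $j$ lie in the component of $\phi(j)$.

 Third, adjacent loners have the same type. Let $i$ and $k$ be loners with $k \in S_i$, and let $k$ have type $j$.
 There is a probability vector $\y$ on $I$ with $\y(i) \ge 1/2$ and $\|\vv_k - \V\y\| \le 2\mu$.
 Then $\x = \x_k + \frac{1}{2}(\y - \e_k)$ is a probability vector with $\x(i) \ge 1/4$ and $\|\w_j - \V\x\| \le 3\mu$.
 By (\ref{Exp: Margin}), $\HH(j,i) \ge 1 - 12\mu/\kappa > 1/2$, so $i$ also has type $j$.
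 Consequently, $J$ contains exactly one loner of each type.

 Finally, let $b = \max_j \dist(\w_j, \conv(\V, J))$.
 By convexity, every point of $\conv(\W, [r])$ is within $b$ of $\conv(\V, J)$.
 Let $i \in J$ have type $j$.
 By (\ref{Exp: Witness}), $\w_j$ is within $2\mu$ of $\frac{1}{2}\vv_i + \frac{1}{2}\z$ for some $\z \in \conv(\W, [r])$.
 Hence, $b \le 2\mu + b/2$, that is, $b \le 4\mu$.
\end{proof}

\subsubsection{Robustness to Noise}

\begin{proof}[(Proof of Theorem \ref{Thm: Upper})]
 We work on the event of Lemma \ref{Lem: Noise}. By its parts (a) and (c),
 \begin{align*}
  \|\uu_i - \uu_k\| \le \|\a_i - \a_k\| + \epsilon_i + \epsilon_k \le 5\|\a_i - \a_k\| \le 5\eta_0/4
 \end{align*}
 for all $i \ne k$. Since $\rho \le 1$, the set $G_0$ is $\eta_0$-tight.
 In addition, $\kappa \le \|\w_1 - \w_2\| \le 5\eta_0/4 + 2\nu$, which implies $\eta_0 \ge 8\nu$.
 Hence, there is an $m \ge 0$ with
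 \begin{align*}
  8\nu \le \eta_m < 16\nu.
 \end{align*}
 By Lemma \ref{Lem: Prune} and induction, $G_\ell$ is $\eta_\ell$-tight and contains all twin pairs for every $\ell \le m$.
 By Lemma \ref{Lem: Geometry}(a) and $\eta_m \ge \alpha$, rounds $0, \ldots, m$ are all carried out.

 We show that $J_m$ is accepted.
 In round $m$, we have $24\mu = 2400\eta_m < \kappa$.
 Lemmas \ref{Lem: Geometry}(c) and \ref{Lem: Select} give $|J_m| = r$ and $\dist(\vv_i, \conv(\V, J_m)) \le 400\eta_m$ for every $i$.
 For $t \le m$ and $i \in I(G_t)$, applying Lemma \ref{Lem: Geometry}(c) to round $t$ yields
 \begin{align*}
  \dist\bigl(\cc_i^{(t)}, \conv(\CC^{(t)}, J_m)\bigr) \le 400\eta_m + 94\eta_t \le 500\eta_t.
 \end{align*}

 It follows that the output is $J = J_\ell$ for some $\ell \ge m$.
 Thus, $J \subset I(G_m)$, and $J$ has passed step 2-3 with $t = m$ and $i = \phi(j)$.
 Using Lemma \ref{Lem: Geometry}(c) once more, we obtain
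 \begin{align} \label{Exp: Residual}
  \dist(\w_j, \conv(\V, J)) \le 594\eta_m \le 10^4\nu \quad \text{for every} \ j \in [r].
 \end{align}
 By (\ref{Exp: Margin}), some $i_j \in J$ satisfies $\HH(j, i_j) \ge 1 - 10^4\nu/\kappa \ge 3/4$.
 The indices $i_1, \ldots, i_r$ are different, because the columns of $\HH$ sum to one.
 Lastly, Lemma \ref{Lem: Geometry}(a) gives $\|\n_{i_j}\| \le \epsilon_{i_j} \le \eta_m/(2\rho) \le 8\nu/\rho$.
\end{proof}

The proof of Corollary \ref{Cor: Weights} is in Appendix B.

\begin{remark}
 Duplicates are needed only because of $\N$.
 If $\N = \zero$, Lemma \ref{Lem: Noise} holds in any dimension with $\uu_i = \a_i$, $\tau_i = 0$ and $\rho = 1$,
 and we can create twin pairs by passing to $[\A, \A]$.
 The proof then covers the usual adversarial model in the Euclidean norm.
 It tolerates $\xi \le \kappa/(4 \cdot 10^4)$ and gives error $O(\xi D/\kappa)$, with no factor of $r$.
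\end{remark}

\section{Lower Bounds} \label{Sec: Lower}

\subsection{Construction}
Let $\sigma = \epsilon/\sqrt{d}$.
We draw an instance at random and bound the average probability of success.
The instances are assembled from at most $r$ \emph{groups} of points.
We reserve the first $r$ coordinates for keeping the groups apart, and call the remaining $d' \ge d/2$ coordinates \emph{free}.

\begin{lem} \label{Lem: Groups}
 Let $B \ge \kappa_0 > 0$, and consider at most $r$ groups of points of norm at most $B$.
 Suppose that, in the free coordinates, each point is at distance at least $\kappa_0$ from the convex hull of the other points of its group.
 Translate group $g$ by $\Lambda\e_g + B\one$, where $\Lambda = 12B^2/\kappa_0$.
 Then the resulting points are nonnegative, and their margin is at least $\kappa_0/2$.
\end{lem}
\begin{proof}
 Nonnegativity is clear. Let $\w$ belong to group $g$, and let $\z$ be a convex combination of the other points that puts weight $t$ outside group $g$.
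 If $t \le \kappa_0/(4B)$, the free coordinates give $\|\w - \z\| \ge \kappa_0 - 2tB \ge \kappa_0/2$.
 Otherwise, coordinate $g$ gives $\|\w - \z\| \ge t\Lambda - 2B \ge B$.
\end{proof}

Below, the translations are not random, and we leave them out of the notation.
Each column of $\V$ is a convex combination of basis columns from a single group.
Hence, a solution of Problem \ref{Prob: Main} takes from each group exactly as many columns as that group has basis columns.

\subsection{Analysis}

\begin{proof}[(Proof of Theorem \ref{Thm: Single})]
 Take a main group with basis columns $\zero$ and $\tb \sim \mathcal{N}(\zero, \sigma^2\I)$, and $r - 2$ groups with one point each.
 Give two noise-free copies to every basis column except $\tb$.
 There remain $n' = n - 2r + 2 \ge n/2$ columns.
 One of them, at a uniformly random position, is a noise-free copy of $\tb$. The others are copies of $\zero$ with noise level $\epsilon$.

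 Whatever the position, these $n'$ columns are independent with law $\mathcal{N}(\zero, \sigma^2\I)$. Hence, the position is independent of $\A$.
 A solution has just two columns in the main group, and it must contain this position.
 The average probability of success is therefore at most $2/n' \le 4/n$.

 For large $d$, with probability at least $0.9$, we have $\|\tb\| \le 2\epsilon$ and the free part of $\tb$ has norm at least $\epsilon/2$.
 On this event, Lemma \ref{Lem: Groups} gives $\kappa \ge \epsilon/4$.
 Some instance in the event has success probability at most $4/(0.9n) \le 5/n$.
\end{proof}

The two terms of Theorem \ref{Thm: Optimal} come from different constructions.
The first is a standard second-moment argument.
The second uses priors with matching moments, a technique used by Cai and Low \cite{Cai11}
and applied to testing convex hypotheses by Blanchard et al.\ \cite{Bla18}.

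\begin{proof}[(Proof of Theorem \ref{Thm: Optimal})]
 It suffices to treat the two terms separately.
 For bounded $r$, the second term is at most a constant times the first, so we may assume that $r$ is large when treating it.

 \fbox{First term} \
 Use the groups of the preceding proof, but give every column noise level $\epsilon$.
 Let $\kappa_0 = \sigma (d \log n/8)^{1/4}$.
 Let $\tb$ have independent uniform entries $\pm\kappa_0/\sqrt{d'}$ in the free coordinates and zeros elsewhere.
 Lemma \ref{Lem: Groups} gives $\kappa \ge \kappa_0/2$, which has the required order.
 Among the $n'$ remaining columns, fix $K \ge n/4$ disjoint pairs.
 A uniformly random pair $p$ consists of copies of $\tb$, and the other columns are copies of $\zero$.

 Let $P_p$ be the law of $\A$ given $p$, and let $P_0$ be its law when $\tb$ is replaced by $\zero$.
 With $\tb'$ an independent copy of $\tb$,
 \begin{align*}
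  \mathbb{E}_0 \left( \frac{dP_p}{dP_0} \right)^2 = \mathbb{E} \exp\left( \frac{2\tb^\top\tb'}{\sigma^2} \right)
  = \left( \cosh \frac{2\kappa_0^2}{d'\sigma^2} \right)^{d'} \le \exp\left( \frac{2\kappa_0^4}{d'\sigma^4} \right) \le \sqrt{n}.
 \end{align*}
 Let $\Omega_p$ be the event that the output has exactly two columns in the main group and meets $p$.
 Success implies $\Omega_p$, and $\sum_p P_0(\Omega_p) \le 2$. By the Cauchy--Schwarz inequality,
 \begin{align*}
  \frac{1}{K} \sum_p P_p(\Omega_p) \le \frac{1}{K} \sum_p \bigl( \sqrt{n} \, P_0(\Omega_p) \bigr)^{1/2} \le \left( \frac{2\sqrt{n}}{K} \right)^{1/2},
 \end{align*}
 which is less than $2/3$ for large $n$.

 \fbox{Second term} \
 Let $k = \lfloor (r-3)/2 \rfloor$ and $T = \lceil \log r \rceil \ge 3$.
 Define $X = \cos(\pi/T) - \cos\Theta$.
 Under the \emph{inner law}, $\Theta$ is uniform on the odd multiples of $\pi/T$ modulo $2\pi$.
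 Under the \emph{outer law}, it is uniform on the even multiples.
 Both choices integrate trigonometric polynomials of degree less than $T$ exactly.
 Hence, the two laws of $X$ have the same moments of order less than $T$, and their mean is $\cos(\pi/T) \ge 1/2$.
 We always have $|X| \le 2$. Under the inner law, $X \ge 0$.
 Under the outer law, $X = \cos(\pi/T) - 1 \le -2/T^2$ with probability $1/T$.

 In $k$ of the free coordinates, form a group from the vertices $\zero, k\sigma\e_1, \ldots, k\sigma\e_k$ of a simplex
 and a test point $\tb = \frac{\sigma}{4}(X_1, \ldots, X_k)^\top$ with independent entries.
 Under the inner law, $\tb$ lies in the simplex, so the group has $k+1$ basis columns.
 Under the outer law, with probability tending to one as $r \to \infty$,
 at least $k/(2T)$ of the $X_i$ are at most $-2/T^2$, and $\sum_i X_i \ge k/4$.
 Call this the good event. On it, the group has $k+2$ basis columns, with margin at least
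 \begin{align*}
  \kappa_0 = \sigma \sqrt{k/(8T^5)}.
 \end{align*}
 Indeed, $\tb$ is at distance at least $\kappa_0$ from the nonnegative orthant.
 The direction $\one/\sqrt{k}$ separates $\zero$ from the other points by at least $\sigma\sqrt{k}/16$.
 The direction $\e_i$ separates $k\sigma\e_i$ from the other points by at least $k\sigma - \sigma/2$.
 The same bounds hold for the vertices of the simplex alone.

 Take two such groups, one inner and one outer, in uniformly random order.
 They have $2k + 3$ basis columns in total. Add a one-point group if this number is $r - 1$.
 Enter every point twice as a column, and fill the remaining columns with copies of the vertex $\zero$ of the first group.
 Give every column noise level $\epsilon$.
 On the good event, Lemma \ref{Lem: Groups} gives $\kappa \ge \kappa_0/2$, which has the required order.
 A solution then takes $k+2$ columns from the outer group and $k+1$ from the inner one, so it reveals their order.

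 It remains to show that the order cannot be guessed.
 The two observations of $\tb(i)$ have a sufficient statistic with law $\mathcal{N}(a, 1)$, where $a = \sqrt{2}X_i/4 \in [-1,1]$.
 Its density relative to $\mathcal{N}(0,1)$ is $\sum_{q \ge 0} a^q \mathit{He}_q / q!$,
 where the Hermite polynomials $\mathit{He}_q$ are orthogonal with squared norm $q!$.
 When we average over the inner and outer laws and subtract, the terms with $q < T$ cancel.
 Hence, the total variation distance between the two mixtures is at most
 \begin{align*}
  \frac{1}{2} \Bigl( \sum_{q \ge T} \frac{4}{q!} \Bigr)^{1/2} \le \sqrt{2/T!}.
 \end{align*}
 The laws of $\A$ under the two orders are therefore within $2k\sqrt{2/T!}$ in total variation, and this tends to zero as $r \to \infty$.
 Thus, the probability of success given the good event is at most $1/2 + o(1)$, which is less than $2/3$ for large $r$.
\end{proof}

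\section{Concluding Remarks}
We studied separable NMF when every column has an unknown noise level of its own.
With one copy of each basis column, a vertex cannot in general be told apart from a noisy column.
With two copies, a polynomial-time algorithm reaches essentially the threshold that would hold
if all columns were as clean as those copies and their level were known.

Several questions remain.
We have not optimized the constants or tested the algorithm numerically, and its many semidefinite programs make it unsuitable for large matrices.
A cheaper form of the pruning step would be valuable.
There is a logarithmic gap between Theorems \ref{Thm: Upper} and \ref{Thm: Optimal} when $r$ is much larger than $\sqrt{d/\log n}$.
It would also be interesting to know how the threshold improves with the number of copies,
and whether the improvement can be attained in polynomial time.
Finally, our argument relies on inner products, and we do not know its counterpart for the $L_1$ margin used in the analysis of Hottopixx.

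\appendix
\section*{Appendix A \quad Proof of Lemma \ref{Lem: Noise}}

\begin{proof}[(Proof of Lemma \ref{Lem: Noise})]
 Let $\PP$ be the orthogonal projector onto the column space of $\W$, and let $\Q = \I - \PP$.
 If $\y$ is a random vector independent of $\g_i$, then conditioning on $\y$ in Assumption \ref{Asm: A}(c) shows that
 \begin{align} \label{Exp: Event}
  \tfrac{3}{4}\epsilon_i \le \|\n_i\| \le \epsilon_i \quad \text{and} \quad |\y^\top\n_i| \le \gamma\epsilon_i\|\y\|
 \end{align}
 hold with probability at least $1 - n^{-5}$.
 For each $i$, apply this to the vectors of an orthonormal basis of the range of $\PP$, and to
 \begin{align*}
  \Q\n_k, \qquad \Q(\f_i - \f_k), \qquad \vv_i + \f_i - \a_k \qquad \text{for every} \ k \ne i.
 \end{align*}
 There are at most $4n^2$ applications. Since $n \ge 4$, all of them hold with probability at least $1 - n^{-2}$.
 Set
 \begin{align*}
  \uu_i = \vv_i + \f_i + \PP\n_i = \a_i - \Q\n_i, \qquad \tau_i = \|\Q\n_i\|^2.
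 \end{align*}

 (a) By (\ref{Exp: Event}), $\|\PP\n_i\| \le \min\{1, \gamma\sqrt{r}\}\epsilon_i \le \rho\epsilon_i$.
 The claims follow from this, from $\|\Q\n_i\| \le \|\n_i\|$, and from $\|\n_i\|^2 - \tau_i = \|\PP\n_i\|^2$.

 (b) Since $\Q(\uu_i - \uu_k) = \Q(\f_i - \f_k)$, expanding the square gives
 \begin{align*}
  \|\a_i - \a_k\|^2 - \tau_i - \tau_k - \|\uu_i - \uu_k\|^2 = 2(\f_i - \f_k)^\top \Q (\n_i - \n_k) - 2\n_i^\top\Q\n_k.
 \end{align*}
 By (\ref{Exp: Event}), the absolute value of the right-hand side is at most $4\gamma\xi(\epsilon_i + \epsilon_k) + 2\gamma\epsilon_i\epsilon_k$.
 Since $\gamma \le 1/4$, we have $\gamma \le \rho^2$ and $2\gamma \le \rho$.
 Hence, this is at most $2(\xi + \rho\epsilon_i)(\xi + \rho\epsilon_k)$.

 (c) Let $\y = \vv_i + \f_i - \a_k$, so that $\a_i - \a_k = \n_i + \y$. By (\ref{Exp: Event}),
 \begin{align*}
  \|\a_i - \a_k\|^2 \ge \tfrac{9}{16}\epsilon_i^2 - 2\gamma\epsilon_i\|\y\| + \|\y\|^2
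  \ge \bigl( \tfrac{9}{16} - \gamma^2 \bigr)\epsilon_i^2 \ge \tfrac{1}{4}\epsilon_i^2,
 \end{align*}
 as claimed.
\end{proof}

\section*{Appendix B \quad Proof of Corollary \ref{Cor: Weights}}

\begin{proof}[(Proof of Corollary \ref{Cor: Weights})]
 We keep the notation of the proof of Theorem \ref{Thm: Upper} and write $\eta = \eta_m$.
 Let $\cc_i, s_i$ be the solution computed in the round $\ell \ge m$ that produced $J$.
 The set $G_\ell \subset G_m$ is $\eta$-tight, and this solution also solves $\Model(G_\ell, \eta)$.
 Hence, (\ref{Exp: Difference}) and (\ref{Exp: Pair sum}) hold for it.

 For each $i \in J$, choose $i'$ with $\{i, i'\} \in G_\ell$. Then $\|\vv_i - \vv_{i'}\| \le 15\eta$.
 These $r$ pairs are disjoint.
 Otherwise, two of the selected columns of $\V$ would be within $30\eta$ of each other.
 By (\ref{Exp: Residual}), deleting one of them would leave $r - 1$ columns whose convex hull is within $624\eta < \kappa/2$ of every $\w_j$.
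 This is impossible, since (\ref{Exp: Margin}) then demands a column with $\HH(j,i) > 1/2$ for each $j$.

 If $l \in \{i, i'\}$ for some $i \in J$, let $\x_l = \e_i$. Now let $l$ be any other index.
 For a probability vector $\x$ on $J$, put $\x' = \frac{1}{2}\sum_{i \in J} \x(i)(\e_i + \e_{i'})$ and
 \begin{align*}
  q_l(\x) = \sum_i \x'(i) \bigl( \|\a_l - \a_i\|^2 - s_i \bigr) - \frac{1}{2} \sum_{i \ne k} \x'(i)\x'(k) \|\cc_i - \cc_k\|^2.
 \end{align*}
 The last term, with its sign, equals $\|\CC\x'\|^2 - \sum_i \x'(i)\|\cc_i\|^2$. Thus, $q_l$ is convex on the probability vectors.
 Let $\x_l$ be a minimizer.

 Substitute Lemma \ref{Lem: Noise}(b) and (\ref{Exp: Difference}) into $q_l$, and use the identity
 \begin{align*}
  \|\uu_l - \UU\x'\|^2 = \sum_i \x'(i)\|\uu_l - \uu_i\|^2 - \frac{1}{2} \sum_{i \ne k} \x'(i)\x'(k)\|\uu_i - \uu_k\|^2.
 \end{align*}
 This gives
 \begin{align*}
  \Bigl| q_l(\x) - \|\uu_l - \UU\x'\|^2 - \tau_l - \sum_i \delta_i \, \x'(i)^2 \Bigr| \le 2\nu_l\eta + \eta^2.
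 \end{align*}
 The sum is at most $171\eta^2$ in absolute value, by (\ref{Exp: Pair sum}) and the disjointness of the pairs.
 Since $\eta < 16\nu$, Lemma \ref{Lem: Noise}(a) now shows that, uniformly in $\x$,
 \begin{align*}
  q_l(\x) = \|\uu_l - \UU\x'\|^2 + \|\n_l\|^2 + O\bigl((\nu + \nu_l)^2\bigr).
 \end{align*}
 Moreover, $\|\uu_l - \UU\x'\|$ and $\|\vv_l - \V\x\|$ differ by at most $\nu_l + 8\eta$.
 By (\ref{Exp: Residual}) and convexity, some $\x$ has $\|\vv_l - \V\x\| \le 10^4\nu$.
 Comparing $\x_l$ with this $\x$, we obtain $\|\vv_l - \V\x_l\| = O(\nu + \nu_l)$ and
 $q_l(\x_l) = \|\n_l\|^2 + O((\nu + \nu_l)^2)$, with absolute constants.
\end{proof}

\end{document}
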